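# Beyond One Road: A Tight Worst Case Analysis of Taxes on Parallel Roads

Claude

*Autonomous unpublished manuscript*

## Abstract

Babaioff, Mundel and Nisan showed that when demand is unknown and the marginal externality of a road varies by a factor of at most $H$, the best load-dependent tax has a worst-case price of anarchy of $\sqrt H$. We ask how much of this guarantee survives when commuters can choose among roads. In our model externalities add up across roads and are borne by everyone. Each road's marginal externality varies by a factor of at most $H$, and route preferences are arbitrary and unknown to the planner.

For $m$ parallel roads we determine the optimal guarantee exactly, for every $m$ and $H$. It is always $\Theta(\min\{H,\sqrt H+m\})$, and it is $\sqrt H+(m-1)/2+o(1)$ for fixed $m$ and large $H$. The optimal tax charges each road according to its share of the current total externality. Coordination between roads is necessary: already on two roads, the best guarantee of tolls that react only to their own road's load is $H$. We also determine the optimal guarantee, up to an absolute constant factor, for every acyclic network with one origin and one destination.

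## 1 Introduction

A planner who taxes a congested resource may know the damage caused by each level of use without knowing how much people want to use it. If the damage is convex, this is enough information, since Pigou's marginal cost tax [10] makes every equilibrium optimal. Without convexity, the population can settle at a poor equilibrium. Babaioff, Mundel and Nisan [1] measured this loss for a single resource, and found a tax that reduces it to the square root of the loss under Pigou's tax.

A taxed resource often has substitutes that cause damage of their own:

- **Road tolls.** A commuter who is priced off a bridge may take the bus, but she may also drive through a tunnel.
- **Emission taxes.** A household that gives up one polluting fuel may move to a clean source, or to another polluting fuel.

The tax must now control how use is divided among the resources, as well as its total amount. We study how much this costs in the worst case.

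### 1.1 Multi-Road Congestion Games

There are $m$ roads. A load of $x_e$ on road $e$ creates an externality $l_e(x_e)$, and every agent bears the total $l(x)=\sum_e l_e(x_e)$. Each $l_e$ belongs to the family $\mathcal L_H$ of [1]: its derivative lies between $c_e$ and $Hc_e$, for a scale $c_e>0$ that may differ from road to road.

Each agent takes either a route, which is a set of roads, or an alternative that uses no road. Her individual cost for each option is arbitrary. The planner knows the routes and the functions $l_e$, but not the individual costs. He sets a toll $t_e(x)$ on each road as a function of the whole load vector. The *taxed price of anarchy* (TPoA) is the price of anarchy of the best such tax, for the worst population and the worst functions in $\mathcal L_H$.

For one road the TPoA is $\sqrt H$ [1]. The value for $m$ parallel roads turns out to be the following quantity.

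**Definition 1 (The Ratio $\rho_m$).** For $H>1$ and an integer $m\ge1$, let $h=1-1/H$ and $\rho_m=\max\{A_m,B_m\}$, where
$$
A_m=\frac{mH}{m+H-1},\qquad
B_m=\max\Big\{\rho\in[\sqrt H,H^{2/3}]\;:\;h(\rho^2-H)\le(m-1)(\sqrt\rho-1)^2\Big\}.
$$

Our main result is a lower bound, together with a tax that matches it.

**Theorem ("Lower Bound").** On $m$ parallel roads, the TPoA of $\mathcal L_H$ is at least $\rho_m$.

**Theorem ("Upper Bound").** For any set of routes over $m$ roads with externalities in $\mathcal L_H$, an explicit tax always has an equilibrium and has price of anarchy at most $\rho_m$.

We have $\rho_1=\sqrt H$, and Appendix A shows that
$$
\max\Big\{\sqrt H,\ \tfrac12\min\{m,H\}\Big\}\le\rho_m\le\min\big\{H,\ \sqrt H+m-1\big\}. \tag{1}
$$
It also shows that $\rho_m=A_m$ when $m\ge H^{2/3}+H^{1/3}+1$, and that $\rho_m=\sqrt H+(m-1)/2+o(1)$ for fixed $m$ as $H\to\infty$. For $H=100$, the values at $m=1,2,10,100$ are about $10$, $10.24$, $12.62$ and $50.25$.

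Thus an $O(\sqrt H)$ guarantee on parallel roads is possible exactly when there are $O(\sqrt H)$ of them. Beyond that point the loss grows linearly with the number of roads, until it saturates at $H$.

The optimal tax charges each road according to its share $l_e(x_e)/l(x)$ of the externality. Here is the intuition for a target ratio $\rho$. A road whose share is below $1/\rho$ might be able to absorb all the traffic cheaply, so its toll must be low enough to attract drivers. Up to about $(m-1)/\rho$ of the externality can sit on such roads and escape heavy taxation. The tolls on the other roads must make up the difference.

### 1.2 Road Networks and Local Taxes

In the second part of the paper we ask which features of the network and of the tax matter. For networks, the number of parallel roads is replaced by the cycle rank plus one.

**Theorem ("Networks").** Consider an acyclic network $(V,E)$ with one origin and one destination. Its routes are all the origin–destination paths, and every edge lies on some route. With $d=|E|-|V|+2$, the TPoA of $\mathcal L_H$ is $\Theta(\min\{H,\sqrt H+d\})$, with absolute constants.

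We do not determine the exact value for general networks.

On one road the optimal tax of [1] is a constant. Our tax couples the roads, and it can be discontinuous when all roads are empty. Neither feature can be avoided. Call a tax *local* if each toll depends only on the load of its own road. A local tax may still be designed with full knowledge of all the roads.

**Theorem ("Local Taxes").** Suppose there are two routes neither of which contains the other. Then the best guarantee of local taxes over $\mathcal L_H$ is exactly $H$, and the same holds for continuous taxes. If the routes are nested, it is exactly $\sqrt H$.

The table shows the effect of adding a second road.

| Tax | One road [1] | Two parallel roads |
|---|---|---|
| Pigouvian | $H$ | $H^2$ |
| Best local, or best continuous | $\sqrt H$ | $H$ |
| Best overall | $\sqrt H$ | $\rho_2=\sqrt H+\frac12+o(1)$ |

After the related work in Section 1.3, Section 2 defines the model and Section 3 proves the tight bounds. Section 4 treats networks, and Section 5 treats local and continuous taxes. The appendices contain a numerical lemma and the analysis of the Pigouvian tax.

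### 1.3 Related Work

Corrective taxation goes back to Pigou [10]. Baumol and Bradford [2] explained how externalities create non-convexities under which prices may support a merely local optimum.

The closest work is that of Babaioff, Mundel and Nisan [1]. The single-road model, the TPoA and the parameter $H$ are theirs. So is the two-slope externality function, which is the building block of our lower bound. We are not aware of earlier bounds on the TPoA of $\mathcal L_H$ for more than one road.

The price of anarchy is due to Koutsoupias and Papadimitriou [8]. For untaxed nonatomic routing, Roughgarden [11] showed that, under mild conditions on the latency class, two parallel links are already the worst network. In our setting the guarantee keeps deteriorating as links are added. Our upper bound starts from the summed equilibrium inequality, as do the variational and smoothness arguments of [7, 12].

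Tolls that enforce an optimal flow for a known demand were studied by Cole, Dodis and Roughgarden [5]. Sandholm [13] used load-dependent prices to implement efficient behavior under unknown preferences, with convexity assumptions. Other work limits what the designer knows about the demand [4, 6] or the network [3]. For atomic polynomial congestion games, Paccagnan et al. [9] found that tolls designed separately for each resource come close to known tolls designed with global information. Their notion of locality concerns the information used to design a toll, whereas ours concerns the loads to which it reacts.

## 2 The Model

A *Multi-Road Congestion Game* has a set $E$ of $m$ roads and a nonempty family $\mathcal P$ of nonempty subsets of $E$, called *routes*. An *option* is a route or the alternative $\emptyset$. The roads are *parallel* if $\mathcal P$ consists of the $m$ singletons. Throughout, $H>1$, $h=1-1/H$ and $z^+=\max\{z,0\}$.

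**Definition 2 (Externality Functions $l$).** Each road has a function $l_e\in\mathcal L_H$. That is, $l_e:[0,1]\to\mathbb R_{\ge0}$ is continuous, and its left derivative on $(0,1]$ exists and lies in $[c_e,Hc_e]$ for some $c_e>0$. Hence
$$
c_e(z'-z)\le l_e(z')-l_e(z)\le Hc_e(z'-z)\qquad\text{for } z\le z'. \tag{2}
$$
We write $c=(c_e)_{e\in E}$ and $l(x)=\sum_e l_e(x_e)$.

**Definition 3 (Population $\alpha$).** A population is a unit mass of infinitesimal agents, divided into finitely many types. Type $i$ has an individual cost $\alpha_i(P)\in[0,\infty]$ for each option $P$, finite for at least one option. An *assignment* $f$ divides each type among its options of finite cost. The *load* $x_e$ is the mass of agents whose option contains $e$. We write $I(f)$ for the total individual cost.

When we describe a type, options that are not listed have infinite cost. Large finite costs would serve equally well.

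**Definition 4 (Tax $t$).** A tax is any function that assigns tolls $t(x)\in\mathbb R_{\ge0}^E$ to each feasible load vector $x$. The toll of an option is $t(P;x)=\sum_{e\in P}t_e(x)$.

An agent of type $i$ who takes $P$ incurs $\alpha_i(P)+t(P;x)+l(x)$. The last term does not depend on her choice.

**Definition 5 (Equilibrium).** An assignment with load $x$ is an equilibrium if every type $i$ uses only options that minimize $\alpha_i(P)+t(P;x)$.

Summing this condition over the agents gives the following.

**Observation 1.** If $f$ is an equilibrium with load $x$, and $f'$ is any assignment with load $y$, then
$$
I(f)\le I(f')+t(x)\cdot(y-x). \tag{3}
$$

**Definition 6 (Social Cost and Price of Anarchy).** Tolls are transfers, so an assignment $f$ with load $x$ has social cost $SC(f)=l(x)+I(f)$. The price of anarchy $PoA(l,\alpha,t)$ is the least $\rho\ge1$ such that $SC(f)\le\rho\,SC(f')$ for every equilibrium $f$ and every assignment $f'$. It is infinite if there is no such $\rho$.

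**Definition 7 (Taxed Price of Anarchy).**
$$
TPoA(\mathcal P,\mathcal L_H)=\sup_{(l_e)\in\mathcal L_H^E}\ \inf_t\ \sup_\alpha\ PoA(l,\alpha,t).
$$

With one road, and zero individual cost for using it, this is the game of [1] with a step demand curve. Our lower bounds exhibit explicit equilibria, and our optimal taxes always have one.

## 3 Bounds on TPoA

We begin with a simple baseline, then present the optimal tax, and then prove that no tax does better.

**Observation 2.** If $c\le t(x)\le\beta c$ for every $x$, then $PoA(l,\alpha,t)\le\beta H$ for every $\alpha$. In particular, the constant tax $t=c$ guarantees $H$.

*Proof.* In the notation of Observation 1, inequalities (2) and (3) give
$$
SC(f)\le l(0)+H\big(t(x)\cdot x+I(f)\big)\le l(0)+H\big(\beta c\cdot y+I(f')\big)\le\beta H\,SC(f').\qquad\square
$$

Both of our tight bounds rest on one function. For $1<\rho\le H$ and $s\ge0$, let
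$$
\tau_\rho(s)=\frac1{\max\{1/\rho,\ 1-hs\}}.
$$
This function is continuous and non-decreasing in $s$, with values in $[1,\rho]$. The next lemma, proved in Appendix A, explains the definition of $\rho_m$.

**Lemma 1.** Consider vectors $s\in\mathbb R_{\ge0}^m$ with $\sum_e s_e=\rho$.

1. If $\rho=\rho_m$, then every such vector satisfies $\sum_e s_e\tau_\rho(s_e)\ge H$.
2. If $1<\rho<\rho_m$, then some such vector satisfies $\sum_e s_e\tau_\rho(s_e)<H$.

**Definition 8 (Share Tax).** With $\rho=\rho_m$, the share tax is
$$
t_e(x)=c_e\,\tau_\rho\!\left(\rho\,\frac{l_e(x_e)}{l(x)}\right)\quad\text{for }x\ne0,\qquad t_e(0)=\rho c_e.
$$

Note that $l(x)>0$ whenever $x\neq0$. Besides its own load, each road needs to observe only the total externality and whether the system is empty.

**Theorem 1 (Upper Bound).** For any routes over $m$ roads, any externalities in $\mathcal L_H$ and any population, the share tax has an equilibrium and has price of anarchy at most $\rho_m$.

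*Proof.* Write $\rho=\rho_m$, and note that $1<\rho\le H$.

**Existence.** Let $K=\prod_e[0,\rho c_e]$. Map each pair $(f,p)$, consisting of an assignment and a toll vector in $K$, to the set of pairs $(\tilde f,\tilde p)$ such that:

- in $\tilde f$, every type uses only best replies to the fixed tolls $p$;
- $\tilde p=t(x)$ if the load $x$ of $f$ is nonzero, and $\tilde p\in K$ is arbitrary otherwise.

The values of this map are nonempty and convex. Its graph is closed, because $t$ takes values in $K$ and is continuous away from $0$. Kakutani's theorem gives a fixed point $(f,p)$.

If the load of $f$ is nonzero, then $f$ is an equilibrium. Otherwise everyone takes the alternative, and this is a best reply to some $p\le\rho c$. It remains a best reply to the higher tolls $t(0)=\rho c$, so $f$ is again an equilibrium.

**Efficiency.** Let $f$ be an equilibrium with load $x$, and let $f'$ be an assignment with load $y$. If $x=0$, then (2) and (3) give
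$$
SC(f)\le l(0)+\rho c\cdot y+I(f')\le\rho\,SC(f').
$$
So assume $x\ne0$, and set
$$
\lambda=\frac{l(x)}\rho,\qquad s_e=\frac{l_e(x_e)}\lambda,\qquad r_e=\frac{l_e(y_e)}\lambda,\qquad Y=\sum_e r_e,\qquad \tau_e=\tau_\rho(s_e).
$$
Then $\sum_e s_e=\rho$ and $t_e(x)=c_e\tau_e$. Applying (2) separately for $y_e\ge x_e$ and for $y_e<x_e$ gives
$$
\frac{c_e(y_e-x_e)}\lambda\le\frac{r_e-s_e}H+h(r_e-s_e)^+.
$$
Multiply by $\tau_e$ and sum over the roads. Since $\sum_e s_e\tau_e\ge H$ by Lemma 1, we get
$$
\frac{t(x)\cdot(y-x)}\lambda\le\sum_e F_e(r_e)-1,\qquad\text{where } F_e(r)=\tau_e\Big(\frac rH+h(r-s_e)^+\Big). \tag{4}
$$

Each $F_e$ is convex, vanishes at $0$, and has slope at most $\rho$. We also have $F_e(1)\le1$. Indeed, if $s_e\le1$ then $F_e(1)=\tau_e(1-hs_e)\le1$, and if $s_e>1$ then $F_e(1)=\tau_e/H\le1$. It follows that for all $r\ge0$,
$$
F_e(r)\le G(r):=\max\{r,\ 1+\rho(r-1)\}.
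$$
The function $G$ is convex with $G(0)=0$, so it is superadditive. Hence $\sum_e F_e(r_e)\le G(Y)$, and (3) and (4) yield
$$
I(f)\le I(f')+\lambda\,(G(Y)-1). \tag{5}
$$

**First Case: $Y\ge1$.** Here $G(Y)-1=\rho(Y-1)$, so (5) gives
$$
SC(f)=\rho\lambda+I(f)\le\rho\lambda Y+I(f')=\rho\,l(y)+I(f')\le\rho\,SC(f').
$$

**Second Case: $Y<1$.** Here $G(Y)=Y$, so (5) reads $\lambda+I(f)\le SC(f')$. Therefore
$$
SC(f)\le\rho\,\big(\lambda+I(f)\big)\le\rho\,SC(f').\qquad\square
$$

We state the lower bound in a form that also applies to networks. Routes $P_1,\dots,P_b$ *have private roads* if there are roads $e_1,\dots,e_b$ such that $e_j\in P_i$ exactly when $i=j$.

**Theorem 2 (Lower Bound).** If $\mathcal P$ contains $b$ routes that have private roads, then $TPoA(\mathcal P,\mathcal L_H)\ge\rho_b$. Consequently, the TPoA of $m$ parallel roads is exactly $\rho_m$.

The construction scales the private roads so that the share formula would charge them all the same toll. Whatever tolls the planner actually chooses, we then examine the most expensive route.

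*Proof.* Fix $1<\rho<\rho_b$. By Lemma 1 there are $s_1,\dots,s_b\ge0$ with sum $\rho$ such that, writing $\tau_i=\tau_\rho(s_i)$,
$$
\gamma:=\frac1H\sum_i s_i\tau_i\in(0,1).
$$
Choose $\epsilon>0$ so small that
$$
\epsilon\rho<1-\gamma\qquad\text{and}\qquad 1+\epsilon\rho(\rho+1)<\frac{1-\epsilon}\gamma. \tag{6}
$$
Let $q_i=\epsilon s_i\tau_i/H$, so that $\sum_i q_i=\epsilon\gamma$. Give the private road $e_i$ the externality
$$
l_{e_i}(z)=\min\Big\{\frac{Hz}{\tau_i},\ \frac z{\tau_i}+\epsilon hs_i\Big\}.
$$
Its slope is $H/\tau_i$ up to $z=q_i$ and $1/\tau_i$ afterwards, and $l_{e_i}(q_i)=\epsilon s_i$. Give every other road the externality $\epsilon z/m$. All these functions are in $\mathcal L_H$.

Place a mass $q_i$ of agents on each route $P_i$, and call them *drivers*. The remaining mass $1-\epsilon\gamma$ takes the alternative. The resulting load $x$ satisfies $l(x)\ge\epsilon\rho$.

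Now fix any tax $t$. Let $T_i=t(P_i;x)$, and let $j$ be an index for which $T_j$ is largest. In each case below we give a population for which this placement is an equilibrium that costs more than $\rho$ times the optimum.

**First Case: $\gamma T_j<1$.** The drivers on $P_i$ have $\alpha(P_i)=0$ and $\alpha(\emptyset)=T_i$. All other agents have $\alpha(\emptyset)=0$. Every driver is indifferent between her two options, so the placement is an equilibrium, of cost at least $\epsilon\rho$. Sending everyone to the alternative costs
$$
\sum_i q_iT_i\le\epsilon\gamma T_j<\epsilon.
$$

**Second Case: $\tau_j<\rho$.** The drivers on $P_i$ have $\alpha(P_i)=\alpha(P_j)=0$. All other agents have $\alpha(\emptyset)=0$. Since $T_i\le T_j$, the placement is an equilibrium, of cost at least $\epsilon\rho$.

In this case $1/\tau_j+hs_j=1$. Moving all the drivers to $P_j$ therefore costs at most
$$
\frac{\epsilon\gamma}{\tau_j}+\epsilon hs_j+\epsilon^2
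=\epsilon\Big(1-\frac{1-\gamma}{\tau_j}+\epsilon\Big)<\epsilon,
$$
by the first inequality in (6).

**Third Case: $\gamma T_j\ge1$ and $\tau_j=\rho$.** The drivers are as in the second case. All other agents have $\alpha(\emptyset)=T_j$ and $\alpha(P_j)=0$, and so are indifferent. The placement is an equilibrium of cost at least
$$
(1-\epsilon\gamma)T_j\ge\frac{1-\epsilon}\gamma.
$$
Sending the whole population along $P_j$ costs at most $1/\rho+\epsilon\rho+\epsilon$. By the second inequality in (6), the ratio exceeds $\rho$.

The three cases cover every tax, and the externalities were chosen before the tax. Hence the TPoA is at least $\rho$, and we let $\rho$ tend to $\rho_b$. For parallel roads we can take $b=m$, and Theorem 1 gives equality. $\square$

**Remark.** The proof uses only the route tolls $T_i$ at a single placement. The bound therefore also holds if the planner observes the traffic on every route and prices whole routes directly.

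## 4 Road Networks

A *road network* is a directed acyclic multigraph $(V,E)$ with distinct origin and destination, in which every vertex and every edge lies on an origin–destination path. The edges are the roads, and these paths are the routes. Vertices other than the origin and the destination are *internal*. Let $d=|E|-|V|+2$. A single path has $d=1$, and $m$ parallel roads have $d=m$.

**Theorem 3 (Road Networks).** Every road network satisfies
$$
\rho_{\lceil d/2\rceil}\le TPoA(\mathcal P,\mathcal L_H)\le\rho_{3d-2}.
$$
By (1), its TPoA is thus $\Theta(\min\{H,\sqrt H+d\})$.

*Proof.*

**Upper Bound.** Suppose an internal vertex has exactly one incoming and one outgoing edge. These edges always carry the same load, so we merge them into one edge. Its externality is the sum of the two, which is again in $\mathcal L_H$, and its toll can be collected on either original edge. This changes neither the game nor $d$.

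When no such vertex remains, every internal vertex has degree at least $3$. Then
$$
2|E|\ge3(|V|-2)+2=3(|E|-d)+2,
$$
so $|E|\le3d-2$. Since $\rho_m$ is non-decreasing in $m$, Theorem 1 gives the bound.

**Lower Bound.** By Theorem 2 it suffices to find $\lceil d/2\rceil$ routes that have private roads.

If an internal vertex $u$ has a single outgoing edge $(u,v)$, delete this edge and $u$, and redirect the edges entering $u$ to $v$. Treat an internal vertex with a single incoming edge symmetrically. Each step yields a road network with the same $d$. It also gives a bijection between the old and the new routes, under which every surviving edge lies on the same routes. So private roads in the new network are private in the old one. We may therefore assume that every internal vertex has at least two incoming and two outgoing edges.

At each internal vertex, choose one pair of incoming edges and one pair of outgoing edges. The incoming pairs form a matching on the set $E$, and so do the outgoing pairs. A union of two matchings is bipartite. Hence we can color the edges red and blue so that every chosen pair receives both colors. Let red be the larger class, which has at least $|E|/2\ge d/2$ edges.

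Every internal vertex has a blue incoming edge and a blue outgoing edge. By acyclicity, each red edge extends along blue edges backward to the origin and forward to the destination. The resulting route contains no other red edge, so the red edges are private roads for these routes. $\square$

## 5 Local Taxes and Continuous Taxes

A tax is *local* if each $t_e(x)$ depends only on $x_e$. The routes are *nested* if, of any two of them, one contains the other.

**Theorem 4 (Local and Continuous Taxes).** Restrict the infimum in Definition 7 to local taxes, or restrict it to taxes that are continuous at $x=0$. In both cases the resulting value is $H$ if the routes are not nested, and $\sqrt H$ if they are. Constant taxes attain these guarantees.

*Proof.*

**First Case: the routes are not nested.** The constant tax $t=c$ guarantees $H$ by Observation 2.

For the lower bound, take routes $P_1,P_2$ and roads $e_1\in P_1\setminus P_2$ and $e_2\in P_2\setminus P_1$. We read the indices of $P_k$ and $e_k$ modulo $2$. Let $z_k=1/k!$ for $k\ge1$. On the interval $(z_{k+1},z_k]$, let $l_{e_k}$ have slope $H$ and let $l_{e_{k+1}}$ have slope $1$. Both functions vanish at $0$. Thus the two roads take turns being the expensive one as the load decreases. Every other road has externality $\eta z$, for a small $\eta>0$.

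Fix a tax. For $k\ge2$, place mass $z_k$ on $P_k$, mass $z_{k+1}$ on $P_{k+1}$, and the rest on the alternative. Let $x^k$ be the resulting load, and let
$$
\delta_k=t(P_k;x^k)-t(P_{k+1};x^k).
$$
The agents on $P_k$ have $\alpha(P_k)=0$ and $\alpha(P_{k+1})=\delta_k^+$. Every other agent has only her current option, at cost $0$. The placement is then an equilibrium, of cost at least $H(z_k-z_{k+1})$.

Moving the agents on $P_k$ to $P_{k+1}$ gives a social cost of at most
$$
z_k+2Hz_{k+1}+2\eta mz_k+\delta_k^+z_k.
$$
Therefore, for every $k\ge2$,
$$
\sup_\alpha PoA(l,\alpha,t)\ge\frac{H\big(1-\frac1{k+1}\big)}{1+\frac{2H}{k+1}+2\eta m+\delta_k^+}. \tag{7}
$$

We claim that $\liminf_k\delta_k\le0$ for both kinds of tax.

- If the tax is continuous at $0$, then $\delta_k+\delta_{k+1}\to0$, because $x^k\to0$ and the two routes exchange roles.
- If the tax is local, let $\theta_k=\sum_{e\in P_k\setminus P_{k+1}}t_e(z_k)$. The tolls on common roads cancel, so $\delta_k=\theta_k-\theta_{k+1}$. The sequence $\theta_k$ is non-negative, so it cannot keep decreasing by a fixed positive amount.

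By (7), the tax has price of anarchy at least $H/(1+2\eta m)$ in the worst case over populations. Now let $\eta\to0$.

**Second Case: the routes are nested.** Theorem 2 with $b=1$ gives the lower bound. For the upper bound we use the constant tax $t=\sqrt H\,c$ of [1] on every road. Write $c(S)=\sum_{e\in S}c_e$.

Let $f$ be an equilibrium with load $x$, and let $f'$ be an assignment with load $y$. Consider an agent who takes $P$ in $f$ and $P'$ in $f'$. If $P\subseteq P'$, the equilibrium condition gives $\alpha(P)\le\alpha(P')+\sqrt H\,c(P'\setminus P)$. If $P'\subseteq P$, it gives $\alpha(P)+\sqrt H\,c(P\setminus P')\le\alpha(P')$. In both cases
$$
\alpha(P)-\sqrt H\,\alpha(P')\le\sqrt H\,c(P'\setminus P)-H\,c(P\setminus P').
$$

Let $U_+$ and $U_-$ be the totals of $c(P'\setminus P)$ and $c(P\setminus P')$ over all agents. Let
$$
W_+=\sum_e c_e(y_e-x_e)^+,\qquad W_-=\sum_e c_e(x_e-y_e)^+.
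$$
Then $W_-\le U_-$ and $U_+-U_-=W_+-W_-$. Comparing both $x$ and $y$ with their coordinatewise minimum, (2) gives $l(x)-\sqrt H\,l(y)\le HW_--\sqrt H\,W_+$. Hence
$$
SC(f)-\sqrt H\,SC(f')\le H(W_--U_-)+\sqrt H\,(U_+-W_+)=(H-\sqrt H)(W_--U_-)\le0.\qquad\square
$$

The externalities in the first case have infinitely many linear pieces, which accumulate at zero load. Those in Theorem 2 have at most two pieces each.

## Appendix A: Computing the Ratio $\rho_m$

In this appendix we prove Lemma 1 and the estimates stated in Section 1.1. For $1<\rho\le H$, let $g(s)=s\tau_\rho(s)$, and let $\tilde g(s)=s/(1-hs)$ on $[0,1/h)$. The function $\tilde g$ is convex, with derivative $(1-hs)^{-2}$. We have $g(s)=\min\{\rho s,\tilde g(s)\}$ for $s<1/h$, and $g(s)=\rho s$ otherwise. We need three facts.

**(a)** Let $s^*=(1-\rho^{-1/2})/h$ and $D=(\sqrt\rho-1)^2/h$. Direct substitution gives
$$
\tau_\rho(s^*)=\sqrt\rho,\qquad \tilde g'(s^*)=\rho,\qquad g(s^*)=\tilde g(s^*)=\rho s^*-D.
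$$
Since $\tilde g$ lies above its tangent at $s^*$, we get $g(s)\ge\rho s-D$ for all $s\ge0$.

**(b)** For $h\rho<m$, the quantity $m\tilde g(\rho/m)=\rho/(1-h\rho/m)$ is strictly increasing in $\rho$. We have $hA_m<m$, and the quantity equals $H$ at $\rho=A_m$.

**(c)** The function
$$
Q(\rho)=\frac{\rho^2-H}{D}=\frac{h(\rho^2-H)}{(\sqrt\rho-1)^2}
$$
is strictly increasing on $[\sqrt H,H^{2/3}]$. Indeed, with $u=\sqrt\rho$ we have $1<u^3\le H$, and the derivative has the sign of $u^4-2u^3+H\ge u^4-u^3>0$. The values of $Q$ at the two endpoints are $0$ and
$$
M=\frac{H-1}{H^{1/3}-1}=H^{2/3}+H^{1/3}+1.
$$
Hence $Q(B_m)=\min\{m-1,M\}$. Also, $A_m\ge H^{2/3}$ exactly when $m\ge M$, and in that case $\rho_m=A_m$.

*Proof of Lemma 1, part 1.* Let $\rho=\rho_m$, and let $s\ge0$ satisfy $\sum_e s_e=\rho$.

**First Case: $m<M$.** Here $B_m\le\rho\le H^{2/3}$, so $Q(\rho)\ge m-1$ by (c). If some $e$ has $g(s_e)=\rho s_e$, we apply (a) to the other $m-1$ coordinates and get
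$$
\sum_e g(s_e)\ge\rho^2-(m-1)D\ge H.
$$
Otherwise $s_e<1/h$ and $g(s_e)=\tilde g(s_e)$ for every $e$. Since $\rho\ge A_m$, convexity and (b) give $\sum_e g(s_e)\ge m\tilde g(\rho/m)\ge H$.

**Second Case: $m\ge M$.** Here $\rho=A_m\ge H^{2/3}$. By (b), the tangent to $\tilde g$ at $\rho/m$ has slope $(H/\rho)^2\le\rho$. This tangent lies below $\tilde g$, so it is non-positive at $0$, and therefore it also lies below $\rho s$ for all $s\ge0$. Thus it lies below $g$. Summing its values at the points $s_e$ gives $\sum_e g(s_e)\ge m\tilde g(\rho/m)=H$. $\square$

*Proof of Lemma 1, part 2.* If $\rho<A_m$, take $s_e=\rho/m$ for all $e$. Then $\sum_e g(s_e)\le m\tilde g(\rho/m)<H$ by (b).

Otherwise $\rho<B_m$. In this case $\rho^2-(m-1)D<H$. This is immediate if $\rho<\sqrt H$, and follows from (c) if $\rho\ge\sqrt H$.

- If $(m-1)s^*\le\rho$, set $m-1$ coordinates to $s^*$ and give the remainder to the last one. By (a), $\sum_e g(s_e)\le\rho^2-(m-1)D<H$.
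- If $(m-1)s^*>\rho$, take $s_e=\rho/m<s^*$ for all $e$. Then $\tau_\rho(s_e)\le\sqrt\rho$, so $\sum_e g(s_e)\le\rho^{3/2}<H$. $\square$

**Estimates.** The lower bound in (1) follows from $B_m\ge\sqrt H$ and $A_m\ge\frac12\min\{m,H\}$.

For the upper bound, $A_m\le\min\{m,H\}$ and $B_m\le H$. Since $(1-\rho^{-1/2})^2\le1-1/\rho\le h$, we have $D\le\rho$. At $\rho=B_m$ this gives $B_m^2\le H+(m-1)B_m$, and hence $B_m\le\sqrt H+m-1$.

Finally, fix $m$ and let $H\to\infty$. Eventually $m<M$ and $\rho_m=B_m$, and $B_m/\sqrt H\to1$. By (c),
$$
\rho_m-\sqrt H=\frac{(m-1)(\sqrt{B_m}-1)^2}{h\,(B_m+\sqrt H)}\longrightarrow\frac{m-1}2.
$$

## Appendix B: The Pigouvian Tax on Two Roads

The Pigouvian tax is $t_e(x)=l_e'(x_e)$. At $x_e=0$ we allow any value in $[c_e,Hc_e]$.

**Lemma 2.** On two parallel roads, the worst-case price of anarchy of the Pigouvian tax over $\mathcal L_H$ is $H^2$.

*Proof.* The upper bound is Observation 2 with $\beta=H$.

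For the lower bound, fix a small $\epsilon>0$ and let $l_1(0)=l_2(0)=0$. Road 1 has slope $H^2$ up to load $1-2\epsilon$, and slope $H$ afterwards. Road 2 has slope $H$ up to load $2\epsilon$, and slope $1$ afterwards. Both functions are in $\mathcal L_H$, with $c_1=H$ and $c_2=1$.

Let all agents have individual cost $0$ on both roads. At the load $(1-\epsilon,\epsilon)$ both tolls equal $H$, so this is an equilibrium, and it costs at least $H^2(1-2\epsilon)$. Sending everyone along road 2 costs at most $1+2\epsilon H$. The ratio of these bounds tends to $H^2$ as $\epsilon\to0$. $\square$
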